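# Asynchronous Optimized Schwarz Methods for Poisson's Equation on Cartesian Decompositions: Arbitrary and Random Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The undamped asynchronous optimized Schwarz method with a constant Robin parameter $\alpha$ is studied at the continuous level for Poisson's equation in a rectangle. The decomposition is Cartesian, with $p\times q$ subdomains and cross points. Neighbors overlap in strips of width $2\gamma$, and all subdomain sides have length at least $4\gamma$. If $\alpha\gamma\ge3$, the method converges for all $p,q$ and all admissible schedules, at an explicit rate. This condition is optimal up to its constant: if $\alpha\gamma$ is below an absolute constant, the interior subdomains are equal squares, and $p,q$ are large enough, then some schedule with bounded delays diverges. For independent, identically distributed updates and delays of finite mean there is no threshold. From a smooth initial error vanishing on the boundary, the method then converges almost surely for every $\alpha>0$, with an explicit mean-square rate if the delays are bounded.

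**Key words.** asynchronous iterations, optimized Schwarz methods, cross points, maximum principle, energy estimates

**AMS subject classifications.** 65N55, 65F10, 65Y05

## 1. Introduction

An asynchronous solver lets each processor work with whatever data it has received, so that no processor waits for another [2, 7]. Optimized Schwarz methods are attractive in this setting. They use only local solves, and replacing Dirichlet by Robin transmission conditions can reduce the number of iterations considerably [8]. However, asynchronous convergence is usually derived from a contraction in a maximum norm. For Dirichlet conditions the maximum principle supplies one [11], whereas the exchange of Robin data does not preserve positivity.

For one-way subdivisions, asynchronous convergence was analyzed by Fourier methods in [14, 6]. Synchronous Robin iterations without overlap are covered by Lions' energy estimate [12]. With overlap, there are results under conditions on the geometry or the parameter [10, 13, 19]. In particular, Tran [19] obtains synchronous convergence for large parameters on decompositions without triple overlaps. The spectrum of the synchronous iteration with cross points is studied in [1].

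The closest work is that of Garay, Magoulès, and Szyld [9], who treat $p\times q$ overlapping subdomains with cross points. They represent the iteration by an infinite matrix $\hat T$. Their asynchronous result [9, Theorem 6.1] assumes that $|\hat T|$ is irreducible, that $\rho(|\hat T|)<1$, and that a multiple of a Perron vector dominates the first error. These hypotheses are checked numerically for $p=q=2$, and the authors point out that the check does not extend to larger $p,q$.

We consider the same iteration and prove three results without spectral hypotheses. Throughout, neighbors overlap in strips of width $2\gamma$, and subdomain sides have length at least $4\gamma$. This is more restrictive than the standing assumption of [9], but it includes all overlaps in the spectral computations reported there.

1. If $\alpha\gamma\ge3$, the method converges for all $p,q$ and every admissible schedule, at an explicit rate (Theorem 3.3).
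2. For every $\alpha>0$, the method converges almost surely if the schedule is independent and identically distributed (i.i.d.), updates every subdomain with positive probability, and has delays of finite mean (Theorem 4.3). Here the initial error is $C^2$ and vanishes on the boundary. For bounded delays, a suitable $\alpha$ gives a rate of order $\gamma^{1/3}$ as $\gamma\to0$.
3. There is an absolute constant $c_0>0$ such that, whenever $\alpha\gamma\le c_0$, some schedule with bounded delays diverges on all sufficiently large arrays of equal squares (Theorem 5.3).

The first and third results determine, up to a constant factor, the Robin parameters that are safe for every schedule and every number of square subdomains. To our knowledge, the first two are the first asynchronous convergence theorems for the method of [9] whose hypotheses are explicit and allow all $p,q$.

Section 3 establishes a maximum principle for Robin data, in a cone defined by a Harnack inequality. Section 4 extends Lions' energy identity to overlapping subdomains. Passing from a Hilbert-norm contraction to convergence under random updates is a familiar idea; see [5, 18], and [3] for recent work on random asynchronous iterations. Section 5 uses the idea of Chazan and Miranker [4] that delays can change the signs of contributions to the error. Technical proofs are collected in the appendices.

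## 2. Formulation of the problem

Let $u_*$ solve $-\Delta u=f$ in $\Omega=(0,L_1)\times(0,L_2)$ with given Dirichlet values, and put $L=\max\{L_1,L_2\}$. For $p,q\ge2$, choose nodes $0=x_0<\dots<x_p=L_1$ and $0=y_0<\dots<y_q=L_2$, and set
$$I_s=(x_{s-1}-\gamma,x_s+\gamma)\cap(0,L_1),\qquad J_r=(y_{r-1}-\gamma,y_r+\gamma)\cap(0,L_2).$$
The subdomains are $\Omega^i=I_s\times J_r$, $i=(s,r)$. We always assume that
$$\gamma>0,\qquad |I_s|\ge4\gamma,\qquad |J_r|\ge4\gamma .\tag{2.1}$$
Let $h$ be the smallest distance between consecutive nodes, so that $2\gamma\le h\le L/2$. Write $\ell=1/\alpha$.

The neighbors of $(s,r)$ are $(s\pm1,r)$ and $(s,r\pm1)$, when these exist. A *link* $e=(j\to i)$ is an ordered pair of neighbors; we write $e\in\mathrm{in}(i)$ and $e\in\mathrm{out}(j)$. Let $\Gamma_e$ be the open side of $\Omega^i$ that lies in $\Omega^j$, and let $\nu$ be the outward normal of $\Omega^i$. The *message* of a function $v$ on $e$ is
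$$B_ev=(v+\ell\,\partial_\nu v)|_{\Gamma_e}.$$
The local problem for the error is
$$\Delta\eta=0\ \text{ in }\Omega^i,\qquad \eta=0\ \text{ on }\partial\Omega^i\cap\partial\Omega,\qquad B_e\eta=g_e\ \text{ for }e\in\mathrm{in}(i).\tag{2.2}$$
The $g_e$ are its *inputs*. The messages $B_e\eta$, $e\in\mathrm{out}(i)$, are its *outputs*.

A *schedule* consists of sets $\sigma(n)$ of subdomains and integers $0\le\tau_e(n)<n$, for $n\ge1$. The errors $\eta^i_n=u^i_n-u_*$ of the asynchronous method satisfy
$$\eta_n^i=\begin{cases}\text{the solution of (2.2) with } g_e=B_e\eta^j_{\tau_e(n)},\ e=(j\to i), & i\in\sigma(n),\\ \eta^i_{n-1},& i\notin\sigma(n).\end{cases}\tag{2.3}$$
The schedule is *admissible* if every $i$ belongs to infinitely many $\sigma(n)$ and $\tau_e(n)\to\infty$ for every $e$. This is the model of [9, Section 5]. We assume that the messages of the initial errors belong to $L^2$.

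The initial errors have *depth* $0$. The depth of a newly computed error is one plus the least depth of the errors used to compute it. By induction, the depth of $\eta^i_n$ tends to infinity for an admissible schedule. For the synchronous schedule it equals $n$.

**LEMMA 2.1.** *For inputs in $L^2$, problem (2.2) has a unique weak solution. The solution, in $H^1$, and the outputs, in $L^2$, depend boundedly on the inputs. If the inputs are messages of functions $\eta^j$ harmonic in the neighboring subdomains, then the outputs are smooth on the closed segments $\overline{\Gamma_e}$. Each of their $C^m$ norms is then bounded by a constant times the sum of the $L^2$ norms of $\eta$ and the $\eta^j$.*

The proof is in Appendix A.

## 3. Convergence for arbitrary delays

The starting point is a tangential gradient estimate that holds up to a Robin boundary, with a constant independent of $\alpha$.

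**LEMMA 3.1.** *Let $u\ge0$ be harmonic in $(0,H)\times(-a,a)$ and $C^2$ up to the vertical sides, where $a\le H/2$. On each vertical side let $g$ denote either $u+\ell\partial_\nu u$ or $u$, and assume that*
$$(1-y^2/a^2)\,|g'(y)|\le (4/a)\,g(y),\qquad |y|<a .$$
*Then $|u_y(x,0)|\le(4/a)\,u(x,0)$ for $0<x<H$.*

The proof is in Appendix B.

On a side of a subdomain, let $\varrho$ be the minimum of $2\gamma/3$ and the distance to the endpoints of that side. Define the convex cone
$$\mathcal K=\{g\in L^2\cap C^2:\ \varrho\,|g'|\le2g\},$$
where $C^2$ refers to the open side.

**PROPOSITION 3.2.** *Let $\alpha\gamma\ge3$. Let $u$ be the sum of an affine function and a solution of (2.2). Suppose that the Robin data of $u$ on the artificial sides, and its values on the physical sides, belong to $\mathcal K$. Then $u\ge0$, and $B_eu\in\mathcal K$ for all $e\in\mathrm{out}(i)$.*

*Proof.* The data are nonnegative, so testing the weak form with $\min\{u,0\}$ gives $u\ge0$. By Schauder estimates, $u$ is $C^2$ up to the open sides.

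Let $a=4\gamma/3$, and let $\bar y\in J_r$ be at distance at least $a$ from the endpoints of $J_r$. For $|t|<a$,
$$1-t^2/a^2\le\min\{1,\,2(a-|t|)/a\}\le2\varrho(\bar y+t)/a .$$
Hence the data on the vertical sides satisfy the hypothesis of Lemma 3.1 around $\bar y$. Also $a\le|I_s|/2$. It follows that
$$\ell\,|u_y(x,\bar y)|\le\frac{3}{\alpha\gamma}\,u(x,\bar y)\le u(x,\bar y),\qquad x\in I_s .$$
The harmonic functions $u\pm\ell u_y$ are therefore nonnegative at distance at least $4\gamma/3$ from the horizontal sides.

A horizontal output is the restriction of one of these functions to a line at distance at least $2\gamma$ from both horizontal sides. That function is nonnegative in the disc of radius $\varrho(x)$ around each point of the line. A nonnegative harmonic function $v$ in a disc of radius $\varrho$ satisfies $|\nabla v|\le2v/\varrho$ at the center. Thus the output belongs to $\mathcal K$. Vertical outputs are treated in the same way. ∎

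**THEOREM 3.3.** *Assume (2.1) and $\alpha\gamma\ge3$, and set*
$$\theta=1-\frac{h(\gamma+1/\alpha)}{L^2}.$$
*For all $p,q$, every admissible schedule, and all initial messages in $L^2$, the errors (2.3) converge uniformly to zero. More precisely, there is a constant $C$ such that $\|\eta^i_n\|_\infty\le C\theta^k$ whenever $\eta_n^i$ has depth $k\ge3$.*

*If the initial errors are $C^3$ on the closed subdomains, with messages $g_e$, then for every depth $k\ge1$,*
$$\|\eta_n^i\|_\infty\le5G\,\theta^{k-1},\qquad G=\max_e\,\sup_{\Gamma_e}\Big(|g_e|+\frac\gamma3|g_e'|\Big).\tag{3.1}$$

*Proof.* Let $v_s$ be the affine interpolant of $x(L_1-x)/2$ at $x_{s-1},x_s$, and define $\tilde v_r(y)$ analogously. By concavity, $v_s\ge0$ on $[0,L_1]$. Moreover, $|v_s'|\le L/2$, and $v_s\le L^2/8$ on $[x_{s-1},x_s]$. Set
$$V^i=L^2/4+v_s(x)+\tilde v_r(y),\qquad \psi_e=B_eV^i\quad(e\in\mathrm{in}(i)).$$
Since $V^i$ is affine, $\psi_e$ is its value on the side $\Gamma_e$ moved outwards by $\ell$. Using $\ell\le\gamma/3$ and $\gamma\le L/4$, we obtain
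$$\psi_e-\tfrac12\varrho|\psi_e'|\ge\frac{L^2}4-\frac{L\gamma}6\ge\frac{L^2}5,\qquad \psi_e+\tfrac12\varrho|\psi_e'|\le\frac{L^2}2+\frac{4L\gamma}3\le L^2.\tag{3.2}$$
Likewise $V^i\le L^2$ in $\Omega^i$, and the values of $V^i$ on physical sides belong to $\mathcal K$.

The function $v_s-v_{s+1}$ vanishes at $x_s$ and has slope $(x_{s+1}-x_{s-1})/2\ge h$. The same holds in the $y$ direction. Consequently, for $e=(j\to i)$,
$$B_eV^j=\psi_e-c_e,\qquad\text{with a constant } c_e\ge h(\gamma+\ell).$$
By (3.2),
$$\theta\psi_e-B_eV^j=c_e-(1-\theta)\psi_e\in\mathcal K.\tag{3.3}$$

Say that a message $g$ on $e$ is *bounded by* $M\ge0$ if $M\psi_e\pm g\in\mathcal K$. This property persists when $M$ is increased. Suppose that all inputs of a solution $\eta$ of (2.2) are bounded by $M$. Proposition 3.2, applied to $MV^i\pm\eta$, gives $|\eta|\le ML^2$. Together with (3.3), it also shows that all outputs are bounded by $\theta M$.

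For $C^3$ initial errors, (3.2) shows that the initial messages are bounded by $M=5G/L^2$. By induction on $n$, the messages of an error of depth $k$ are bounded by $\theta^kM$, and (3.1) follows.

In the general case, Lemma 2.1 shows that errors of depth two have messages that are smooth on the closed sides. Only finitely many updates have depth two, so their messages have a common bound. The same induction starts from there. ∎

## 4. Convergence for random delays

We first derive an energy identity in one dimension. Let $\xi_-<\xi_+$ be consecutive nodes, and let $v$ be smooth on $[\xi_--\gamma,\xi_++\gamma]$. If one of the two nodes is a physical endpoint, we require $v$ to be odd about it. Put
$$a_\xi=(v-\ell v')(\xi-\gamma),\qquad b_\xi=(v+\ell v')(\xi+\gamma),\qquad \Phi=v^2+\ell^2v'^2 .$$
The inputs are $a_{\xi_-}$ and $b_{\xi_+}$, and the outputs are $b_{\xi_-}$ and $a_{\xi_+}$. Define the quadratic forms
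$$Q_\xi(v)=\int_{\xi-\gamma}^{\xi+\gamma}\Phi\,dx+\ell\,v(\xi-\gamma)^2+\ell\,v(\xi+\gamma)^2,\qquad E(v)=\int_{\xi_-}^{\xi_+}Q_\xi(v)\,d\xi .$$
The same letters denote the associated bilinear forms.

Direct differentiation gives $\partial_\xi Q_\xi(v)=b_\xi^2-a_\xi^2$. Translation invariance gives $\partial_\xi^2Q_\xi(v)=2Q_\xi(v,v'')+2Q_\xi(v')$. Hence
$$\big[b_\xi^2-a_\xi^2\big]_{\xi_-}^{\xi_+}=2E(v,v'')+2E(v').\tag{4.1}$$
At a physical endpoint $a_\xi=-b_\xi$, so that endpoint contributes nothing. For $\gamma=0$, this is the identity behind Lions' estimate [12]. Note that $E(v)$ dominates $\ell$ times the squared $L^2$ norm of $v$.

To obtain a strict contraction we introduce weights. Set
$$\mu=\min\Big\{\frac{\gamma+\ell}L,\ \sqrt{\frac\gamma\ell},\ \frac h\ell\Big\}\le1,\qquad \epsilon=\frac{\mu h}{66L},\qquad \varphi(\xi)=\frac{\mu\xi}{10L}.\tag{4.2}$$
Omitting the terms that belong to physical endpoints, define
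$$\mathrm{In}(v)=(1-\varphi(\xi_-))a_{\xi_-}^2+(1+\varphi(\xi_+))b_{\xi_+}^2,$$
$$\mathrm{Out}(v)=(1+\varphi(\xi_-))b_{\xi_-}^2+(1-\varphi(\xi_+))a_{\xi_+}^2 .$$

**LEMMA 4.1.** *There is a form $\tilde E(v)=\int(w_0v^2+w_1v'^2)\,dx$, with $w_0,w_1\ge0$ and $0.9E\le\tilde E\le1.1E$, such that*
$$\mathrm{In}(v)-(1+\epsilon)\,\mathrm{Out}(v)\ge2\tilde E(v,v'').$$

The proof is in Appendix C.

Let $\tilde E^x_s$ and $\tilde E^y_r$ be these forms for $I_s$ and $J_r$. For a link between $(s,r)$ and $(s+1,r)$, set
$$\|g\|_e^2=(1\pm\varphi(x_s))\,\tilde E^y_r(g).$$
The plus sign is taken for the link directed to the left, and $g$ is extended oddly across a physical endpoint. Links in the other direction are treated analogously. Let $X_e$ be the completion, in this norm, of the $H^1$ functions on $\Gamma_e$ that vanish on $\partial\Omega$. The norm controls the $L^2$ norm and the $H^1$ norm on compact subintervals, so $X_e\subset L^2(\Gamma_e)$.

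**PROPOSITION 4.2.** *Let $\alpha>0$. If the inputs of (2.2) belong to the spaces $X_e$, then so do the outputs, and*
$$(1+\epsilon)\sum_{e\in\mathrm{out}(i)}\|B_e\eta\|_e^2\le\sum_{e\in\mathrm{in}(i)}\|g_e\|_e^2 .$$

*Proof.* On each side, consider the eigenfunctions of the second derivative with homogeneous Robin conditions at artificial endpoints and Dirichlet conditions at physical ones. They are complete in the form domain, hence in $X_e$. By Lemma 2.1, it suffices to treat inputs that are finite combinations of them. Then $\eta$ is harmonic in the whole plane and odd across the physical sides.

Apply Lemma 4.1 to $\eta(\cdot,y)$ and $\eta_y(\cdot,y)$, and integrate in $y$ against the weights $w_0,w_1$ of $\tilde E^y_r$. With $\mathcal E=\tilde E_s^x\otimes\tilde E_r^y$, this gives
$$\sum_{\text{vertical inputs}}\|g_e\|_e^2-(1+\epsilon)\sum_{\text{vertical outputs}}\|B_e\eta\|_e^2\ge2\mathcal E(\eta,\eta_{xx}).$$
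The horizontal sides give the same inequality with $2\mathcal E(\eta,\eta_{yy})$ on the right. The two right-hand sides add up to zero. ∎

A schedule is called *i.i.d.* if $\tau_e(n)=\max\{n-d_e(n),0\}$ with integer delays $d_e(n)\ge1$, and the random elements $(\sigma(n),(d_e(n))_e)$, $n\ge1$, are independent and identically distributed. Within one time step, the updated set and the delays may depend on each other arbitrarily. Put $\pi_i=\mathbb P(i\in\sigma(n))$ and $\pi_{\min}=\min_i\pi_i$.

**THEOREM 4.3.** *Assume (2.1), and let $\alpha>0$ be arbitrary. Let the initial errors be $C^2$ on the closed subdomains and vanish on $\partial\Omega$. For every i.i.d. schedule with $\pi_{\min}>0$ and delays of finite mean,*
$$\sum_{n}\sum_i\mathbb E\,\|\eta_n^i\|_{H^1(\Omega^i)}^2<\infty .$$
*In particular, the method converges almost surely and in mean square. If all delays are at most $\bar d$, then, with $\epsilon$ from (4.2) and a constant $C$ independent of $n$,*
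$$\mathbb E\,\|\eta_n^i\|^2_{H^1(\Omega^i)}\le C\exp\Big(-\frac{\epsilon\,n}{2(\bar d+1/\pi_{\min})}\Big).$$

*Proof.* For $e=(j\to i)$, put $A_e(n)=\mathbb E\|B_e\eta^j_n\|_e^2$, with $A_e(n)=A_e(0)$ for $n<0$. Let $m_e$ be the law of $d_e(n)$ conditioned on $i\in\sigma(n)$, and put $\bar A_i=\sum_{e\in\mathrm{out}(i)}A_e$. The choices made at time $n$ are independent of all earlier errors. Proposition 4.2 therefore gives
$$\bar A_i(n)\le(1-\pi_i)\bar A_i(n-1)+\frac{\pi_i}{1+\epsilon}\sum_{e\in\mathrm{in}(i)}\sum_{d\ge1}m_e(d)A_e(n-d).\tag{4.3}$$

For $z\ge1$, let $S_N=\sum_{n=1}^Nz^n\sum_eA_e(n)$. Multiply (4.3) by $z^n/\pi_i$, and sum over $i$ and $1\le n\le N$. Every link is an input once and an output once, so
$$\Big(1-\frac{z-1}{\pi_{\min}}\Big)S_N\le\frac{\max_e\sum_dm_e(d)z^d}{1+\epsilon}\,S_N+C .\tag{4.4}$$
Here $C$ collects the initial terms. It is finite and independent of $N$ provided that $\sum_dd\,z^dm_e(d)<\infty$ for all $e$.

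For $z=1$, (4.4) bounds $S_N$ uniformly. For bounded delays, take $z=e^t$ with $t(\bar d+1/\pi_{\min})=\epsilon/2$. Since $\epsilon\le1/66$, we have $z-1\le1.01t$. Thus
$$z^{-\bar d}\Big(1-\frac{z-1}{\pi_{\min}}\Big)\ge1-0.505\,\epsilon>\frac1{1+\epsilon},$$
and $S_N$ is again bounded.

By Lemma 2.1, $\mathbb E\|\eta_n^i\|_{H^1}^2$ satisfies (4.3) in place of $\bar A_i(n)$, with another constant in place of $1/(1+\epsilon)$. The same summation now gives $\sum_nz^n\,\mathbb E\|\eta^i_n\|^2_{H^1}<\infty$ for both choices of $z$. ∎

If $L\gamma^2\le h^3$, the choice $\alpha=(L^2\gamma)^{-1/3}$ gives
$$\epsilon=\frac{h}{66L}\Big(\frac\gamma L\Big)^{1/3}.$$
The exponent $1/3$ is the one known for the synchronous method with two subdomains [8]. It is thus retained with cross points and bounded i.i.d. delays.

The theorem includes arbitrary constant delays, and in particular the synchronous method. It also includes processors with independent Poisson clocks of unequal rates and instantaneous updates.

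## 5. Divergence below the threshold

We now assume that the interior subdomains are squares of side $H\ge4\gamma$. Consider first an infinite array of such squares.

A *path* of length $n$ is a sequence of links $w=(e_0,\dots,e_n)$ in which $e_m$ leaves the square that $e_{m-1}$ enters. Let $T_w$ map an input on $e_0$ to the output on $e_n$ obtained by solving (2.2) successively along the path, with all other inputs zero. With $E$ as in Section 4 for an interval of length $H$, define the *weight* of $w$ by
$$\omega(w)=E(T_w\mathbf 1,\mathbf 1)/E(\mathbf 1).$$
The functional $E(\cdot,\mathbf 1)$ is continuous on $L^2$. The weight does not depend on the directions in which the sides are parametrized.

**LEMMA 5.1.** *There is an absolute constant $c_0>0$ such that, if $\alpha\gamma\le c_0$ and $H\ge4\gamma$, some path has negative weight.*

**LEMMA 5.2.** *Suppose that some path has negative weight. Then there are a link $e_0$, distinct paths $w$ from $e_0$ to $e_0$ of a common length $N\ge2$, and signs $\varsigma_w$, such that $F=\sum_w\varsigma_wT_w$ has an eigenvalue of modulus greater than one.*

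The proofs are in Appendices D and E.

**THEOREM 5.3.** *Let $\alpha\gamma\le c_0$, and let the interior subdomains be squares of side $H\ge4\gamma$. There is $p_0=p_0(\alpha,\gamma,H)$ with the following property. For all $p,q\ge p_0$, there are an initial error in $C_c^\infty(\Omega)$ and an admissible, eventually periodic schedule with bounded delays for which the errors (2.3) are unbounded in $L^2$.*

*Proof.* Take $F$ from Lemmas 5.1 and 5.2. For large $p,q$, its paths can be placed among the interior subdomains. By Lemma 2.1, $F$ is compact on $L^2(\Gamma_{e_0})$. Choose a real $v\in C_c^\infty(\Gamma_{e_0})$ that is not annihilated by a left eigenvector for an eigenvalue of modulus greater than one. Then $\|F^kv\|_{L^2}\to\infty$.

Let $i_0$ be the sender of $e_0$. Choose an initial error $\eta_0\in C_c^\infty(\Omega^{i_0})$ with $B_{e_0}\eta_0=v$. The inputs of $i_0$ vanish, so updating $i_0$ once produces zero. Thus $i_0$ has two iterates whose messages on $e_0$ differ by $v$.

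A *cycle* starts from one designated iterate for each processor other than $i_0$, and two for $i_0$. Let $g$ and $\tilde g$ be the messages of the latter on $e_0$. The cycle consists of $N$ rounds. In each round, every processor performs one update for each way of selecting, from each neighbor, an iterate of the preceding round. The designated iterates form round zero.

By linearity, an iterate of $i_0$ in round $N$ has the message $\sum_wT_wg_w$ on $e_0$. The sum runs over all paths of length $N$ in the decomposition that end with $e_0$, and $g_w$ is the message of a designated iterate on the first link of $w$. Every choice of the family $(g_w)$ occurs. This follows by induction on the round, because different inputs come from different neighbors and are selected independently.

Choose two families that agree except on the paths of $F$. On those paths, the first takes $g_w=g$ if $\varsigma_w=1$ and $g_w=\tilde g$ otherwise, and the second makes the opposite choice. The resulting messages differ by $F(g-\tilde g)$. Designate these two iterates, together with one iterate of round $N$ for every other processor, and repeat the cycle.

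The schedule is eventually periodic, has bounded delays, and updates every processor in every cycle. After $k$ cycles, two messages differ by $F^kv$. If the errors were bounded in $L^2$, Lemma 2.1 would bound these messages, a contradiction. ∎

## 6. Conclusion

For decompositions satisfying (2.1), the spectral hypotheses of [9, Theorem 6.1] can be replaced by $\alpha\gamma\ge3$, for any number of subdomains. For equal squares, no condition of smaller order suffices for all $p,q$ and all schedules. Smaller parameters, including those of order $\gamma^{-1/3}$, remain convergent under the i.i.d. schedules of Theorem 4.3.

The constants $c_0$ and $p_0$ are not explicit. We do not decide convergence for all schedules when $c_0<\alpha\gamma<3$, or when $\alpha\gamma\le c_0$ and the array is smaller than $p_0$ in some direction. Discretized problems are not treated.

## Appendix A. Proof of Lemma 2.1

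Existence, uniqueness, and the $H^1$ bound follow from the Lax–Milgram lemma. For the outputs, it suffices to treat one nonzero input $g$, placed on the bottom side $y=0$. Expand $g=\sum c_m\phi_m$ in the orthonormal tangential eigenfunctions, $-\phi_m''=k_m^2\phi_m$. Then $\eta=\sum c_m\phi_m(x)Y_m(y)$, where $k_m$ is comparable to $m$ and
$$|\phi_m|+|\phi_m'|/k_m\le C,\qquad k_m|Y_m(y)|+|Y_m'(y)|\le Ce^{-k_my}.$$
Horizontal outputs are bounded in $L^2$ by orthogonality. Vertical outputs are bounded pointwise by $C\sum|c_m|e^{-k_my}$. The squared $L^2$ norm of this function is at most
$$C\sum_{m,m'}\frac{|c_m||c_{m'}|}{m+m'}\le C\|g\|_{L^2}^2,$$
by Hilbert's inequality.

For the last assertion, a closed output segment meets $\partial\Omega^i$ only at interior points of sides. Near such a point, the datum is either zero or the message of a function harmonic in a full neighborhood. Interior and flat-boundary elliptic estimates give the claim. ∎

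## Appendix B. Proof of Lemma 3.1

The hypothesis persists when $a$ is decreased. By a limiting argument, we may assume that $u$ is $C^2$ for $|y|\le a$. By symmetry, fix $0<x\le H/2$, and let $g$ be the datum on the left side. For $0\le t\le a$, define
$$N(t,y)=\frac12\int_{|x-t|}^{x+t}u(x',y)\,dx'+\int_0^{(t-x)_+}e^{-\alpha(t-x-x')}u(x',y)\,dx'.$$
The second integral is omitted for a Dirichlet datum. Then $N\ge0$, $N(0,y)=0$, and $N_t(0,y)=u(x,y)$.

The first integral is harmonic in $(t,y)$ for $t\ne x$. Its $t$-derivative jumps by $-u(0,y)$ across $t=x$. The $t$-derivative of the second integral jumps by $+u(0,y)$. For $t>x$, two integrations by parts show that the Laplacian of the second integral is $e^{-\alpha(t-x)}(u_x-\alpha u)(0,y)$. Therefore
$$-\Delta N=g(y)\,m(dt).$$
Here $m(dt)=\alpha e^{-\alpha(t-x)}\mathbf 1_{t>x}\,dt$ in the Robin case, and $m$ is the unit mass at $x$ in the Dirichlet case. In both cases $m\ge0$, and its support stays away from $t=0$.

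Use polar coordinates $y=r\cos\vartheta$, $t=r\sin\vartheta$ in the half-disc $r<a$, $t>0$. Let $c_1,c_2$ be the first two sine coefficients of $N$ on its arc. Since $N\ge0$ and $|\sin2\vartheta|\le2\sin\vartheta$, we have $|c_2|\le2c_1$. Differentiating Green's representation of $N$ at the origin gives
$$u(x,0)=\frac{c_1}a+\iint K_1\,g\,dy\,m(dt),\qquad u_y(x,0)=\frac{2c_2}{a^2}+\iint K_2\,g\,dy\,m(dt),$$
where the integrals are over the half-disc and
$$K_1=\frac t\pi\Big(\frac1{r^2}-\frac1{a^2}\Big),\qquad K_2=\frac{2ty}\pi\Big(\frac1{r^4}-\frac1{a^4}\Big)=-\partial_y\Big[\Big(1-\frac{r^2}{a^2}\Big)K_1\Big].$$
For each fixed $t>0$, integration by parts and the hypothesis yield
$$\Big|\int K_2\,g\,dy\Big|\le\int K_1\Big(1-\frac{y^2}{a^2}\Big)|g'|\,dy\le\frac4a\int K_1\,g\,dy .$$
Also $|2c_2/a^2|\le(4/a)(c_1/a)$. Adding the two bounds proves the lemma. ∎

## Appendix C. Proof of Lemma 4.1

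Define
$$Z_\xi(v)=\int_{-\gamma}^\gamma\big[(\gamma-|t|)\,\Phi(\xi+t)+\ell\,v(\xi+t)^2\big]\,dt .$$
Computing $\partial_\xi^2Z_\xi(v)$ directly and by translation invariance gives
$$a_\xi^2+b_\xi^2=2\Phi(\xi)+2Z_\xi(v,v'')+2Z_\xi(v').\tag{C.1}$$
Since $\xi_+-\xi_-\ge2\gamma$, the weights of $v^2$ and $v'^2$ in $Z_{\xi_-}+Z_{\xi_+}$ are pointwise at most those in $E$.

Let $\varphi_\pm=\varphi(\xi_\pm)$ at an artificial endpoint, and $\varphi_\pm=0$ at a physical one. Put
$$\tilde E=E+\varphi_+Z_{\xi_+}-\varphi_-Z_{\xi_-}.$$
This form has nonnegative weights, and $0.9E\le\tilde E\le1.1E$. By (4.1) and (C.1),
$$\mathrm{In}-\mathrm{Out}=2\tilde E(v,v'')+2\tilde E(v')+2\big(\varphi_+\Phi(\xi_+)-\varphi_-\Phi(\xi_-)\big).\tag{C.2}$$

Integrals and maxima below are over $[\xi_-,\xi_+]$. Set
$$N=\int\Phi,\qquad D=\int\big[(\gamma+\ell)v'^2+\ell^2\gamma\,v''^2\big]\le E(v').$$
We use the inequalities
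$$2|vv'|\le\frac{v^2}{2L}+2Lv'^2,\qquad 2\ell^2|v'v''|\le\sqrt{\ell/\gamma}\,\big(\ell v'^2+\ell^2\gamma v''^2\big).$$
With the definition of $\mu$, they imply
$$\int|\Phi'|\le\frac N{2L}+\frac{3D}\mu,\qquad \max\Phi\le\frac{3N}{2h}+\frac{3D}\mu,\qquad \max\ell^2v'^2\le\frac{\ell D}h+\frac D\mu\le\frac{2D}\mu .$$
At a physical endpoint $\Phi=\ell^2v'^2$. Since $0\le\varphi\le\mu/10$, it follows that
$$\varphi_+\Phi(\xi_+)-\varphi_-\Phi(\xi_-)\ge\int(\varphi\Phi)'-\frac D5\ge\frac{\mu N}{20L}-\frac D2 .$$
Inserting this in (C.2) gives
$$\mathrm{In}-\mathrm{Out}\ge2\tilde E(v,v'')+0.8D+\frac{\mu N}{10L}.$$
The outputs are evaluated at points of $[\xi_-,\xi_+]$, so
$$\mathrm{Out}\le4.4\max\Phi\le6.6N/h+13.2D/\mu .$$
Hence $\epsilon\,\mathrm{Out}\le\mu N/(10L)+0.2D$, which completes the proof. ∎

## Appendix D. Proof of Lemma 5.1

By scaling, take $\alpha=1$, and write $\delta=2\gamma\le H/2$. Suppose that the lemma is false. Then there is a sequence of pairs $(\delta,H)$, with $\delta\to0$, for which all weights are nonnegative.

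**Step 1: three operators.** Let $A=-d^2/dx^2$ on $(0,H)$ with homogeneous Robin conditions. Its orthonormal eigenfunctions $\phi_m$ satisfy $\phi_m(0)\neq0$. Its eigenvalues $k_m^2$ are given by
$$k_mH=(m-1)\pi+2\arctan(1/k_m).$$
For $\operatorname{Re}\zeta>0$, put $k=\sqrt\zeta$, and let $Y_\zeta$ solve
$$Y''=\zeta Y,\qquad (Y-Y')(0)=1,\qquad (Y+Y')(H)=0.$$
Green's formula gives $\langle Y_\zeta,\phi_m\rangle=\phi_m(0)/(\zeta+k_m^2)$. Write $\beta(v)=(v+v')(\delta)$ and $D(t)=(1+k^2)\sinh kt+2k\cosh kt$.

The input $\phi_m$ on the bottom of $(0,H)^2$ produces the solution $\phi_m(x)Y_{k_m^2}(y)$. Its outputs downwards, upwards, and to the left are
$$R\phi_m=\hat r(k_m^2)\phi_m,\qquad S\phi_m=\hat s(k_m^2)\phi_m,\qquad C\phi_m=\beta(\phi_m)Y_{k_m^2},$$
where
$$\hat r(\zeta)=\beta(Y_\zeta)=\frac{(1-k^2)\sinh k(H-\delta)}{D(H)},\qquad \hat s(\zeta)=\frac{D(\delta)}{D(H)} .$$
By the symmetries of the square, every word $W$ in $R,S,C$ equals $T_w$ for some path, with suitably parametrized sides. Thus $E(W\mathbf 1,\mathbf 1)\ge0$ for all words.

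We work in the Hilbert space $\mathcal H$ with squared norm $\sum k_m|\langle g,\phi_m\rangle|^2$, which contains $\mathbf 1$. On it, $R$ and $S$ are compact and self-adjoint. Put $\mathsf e_\zeta(t)=e^{-\zeta t}\in L^2(0,\infty)$, and define
$$\mathcal O\phi_m=\beta(\phi_m)\,\mathsf e_{k_m^2},\qquad \mathcal Bv=\sum_m\phi_m(0)\langle v,\mathsf e_{k_m^2}\rangle\phi_m .$$
We have $\beta(\phi_m)=O(k_m)$, $\phi_m(0)=O(1)$, and $\sqrt{kk'}/(k^2+k'^2)\le1/(k+k')$. Hilbert's inequality therefore shows that $\mathcal O:\mathcal H\to L^2(0,\infty)$ and $\mathcal B:L^2(0,\infty)\to\mathcal H$ are bounded. Moreover $\mathcal B\mathsf e_\zeta=Y_\zeta$, so $C=\mathcal B\mathcal O$.

**Step 2: a sign criterion.** For $\zeta>0$ we have $\hat s>0$ and
$$1+\hat s^2-\hat r^2=2\hat s\cosh k(H-\delta).$$
Hence the joint eigenvalues of $R$ and $S$ are distinct. Every closed subspace invariant under $R,S,C$ is consequently spanned by some of the $\phi_m$. If it contains a $\phi_m$ with $\beta(\phi_m)\ne0$, it is all of $\mathcal H$, because no coefficient of $Y_{k_m^2}$ vanishes.

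The function $\phi_1$ can be taken positive, and it is then concave and symmetric. Thus $\langle\mathbf 1,\phi_1\rangle>0$ and $\beta(\phi_1)>0$. It follows that the vectors $W\mathbf 1$ span a dense subspace of $\mathcal H$.

The closed invariant subspace
$$\mathcal N=\{g:\ E(Wg,\mathbf 1)=0\text{ for all words }W\}$$
does not contain $\mathbf 1$. It is therefore spanned by eigenfunctions with $\beta(\phi_m)=0$. In particular, $C\mathcal N=0$. We claim the following.

(∗) *There is no word $W$ and no $\lambda<0$ such that $\lambda^{-j}W^j$ converges on $\mathcal H/\mathcal N$ to a nonzero operator.*

Indeed, if $\Pi$ were such a limit, there would be words $W',W''$ with $E(W'\Pi W''\mathbf 1,\mathbf 1)\ne0$. The numbers $E(W'W^jW''\mathbf 1,\mathbf 1)$ would then alternate in sign for large $j$.

**Step 3: bounded $H$.** If $H<\pi/2$, then $k_1>1$, and all eigenvalues of $R$ are negative. This contradicts (∗) with $W=R$.

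Suppose next that $H\to H_\infty\in[\pi/2,\infty)$ along a subsequence. Since $k\coth kH\ge1/H$, the positive eigenvalues of $R$ are at most $H/(H+2)$. For fixed $m$, the limit of $\beta(\phi_m)$ is nonzero. The limit of $\hat r(k_m^2)$ is as close to $-1$ as we wish if $m$ is large. Thus $R$ eventually has, on $\mathcal H/\mathcal N$, a negative eigenvalue of larger modulus than all positive ones. This again contradicts (∗).

We may therefore assume that $H\to\infty$.

**Step 4: Toeplitz and Hankel operators.** Let $f$ be analytic for $\operatorname{Re}\zeta>0$, real on $(0,\infty)$, and continuous on the closed half-plane including infinity. Define operators on $L^2(0,\infty)$ by
$$\mathsf R_f\mathsf e_\zeta=f(\zeta)\mathsf e_\zeta,\qquad \langle\mathsf C_f\mathsf e_\zeta,\mathsf e_{\zeta'}\rangle=\frac{f(\zeta)-f(\zeta')}{\zeta'-\zeta}\qquad(\zeta,\zeta'>0).$$
Put $z=(1-\zeta)/(1+\zeta)$ and write $f=\sum c_jz^j$. In the Laguerre basis, $\mathsf e_\zeta$ has coordinates $\sqrt2\,z^j/(1+\zeta)$, $j\ge0$. In this basis, $\mathsf R_f$ is the triangular Toeplitz matrix $(c_{j-i})$, and $\mathsf C_f$ is the Hankel matrix $(c_{i+j+1})$. Both norms are at most $\sup|f|$, and $\mathsf C_f$ is compact by Hartman's theorem [15].

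We have $\mathcal OR=\mathsf R_{\hat r}\mathcal O$. Also $\mathcal O\mathcal B=\mathsf C_{\hat r}$, because
$$\langle\mathcal Og,\mathsf e_{\zeta'}\rangle=\beta\big((A+\zeta')^{-1}g\big),\qquad (A+\zeta')^{-1}Y_\zeta=\frac{Y_\zeta-Y_{\zeta'}}{\zeta'-\zeta}.$$
Hence $RC^n$ and $\mathsf R_{\hat r}\mathsf C_{\hat r}^n$ have the same nonzero eigenvalues, with the same algebraic multiplicities.

Let $f_*=(1-k)/(1+k)$ and $f_\delta=e^{-\delta k}$. On the half-plane, $|k|\le\sqrt2\operatorname{Re}k$. For $\delta\le1$, we obtain
$$|\hat r-f_*f_\delta|=\left|f_*e^{-k(2H-\delta)}\,\frac{f_*^2e^{-2k\delta}-1}{1-f_*^2e^{-2kH}}\right|\le\frac{3\sqrt2\operatorname{Re}k}{\sinh(H\operatorname{Re}k)}\le\frac5H$$
and
$$|f_*f_\delta-(f_*-f_\delta+1)|=|f_*+1|\,|f_\delta-1|\le2\delta .$$
Use the subscripts $*$ and $1$ for the symbols $f_*$ and $e^{-k}$. Let $U$ be the unitary dilation $Uv(t)=\delta^{-1}v(t/\delta^2)$. Then, in operator norm,
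$$\mathsf R_{\hat r}=\mathsf R_*\,U\mathsf R_1U^*+o(1),\qquad \mathsf C_{\hat r}=\mathsf C_*-U\mathsf C_1U^*+o(1).$$

As $\delta\to0$, $U$ tends weakly to zero. Testing on exponentials shows that $U\mathsf R_1U^*\to I$ and $U^*\mathsf R_*U\to-I$ strongly. Since $\mathsf C_*$ and $\mathsf C_1$ are compact, for each fixed even $n\ge2$ we get
$$\mathsf R_{\hat r}\mathsf C_{\hat r}^n=A_*-UA_1U^*+o(1),\qquad A_*=\mathsf R_*\mathsf C_*^n,\quad A_1=\mathsf R_1\mathsf C_1^n .$$
Approximate $A_*$ and $A_1$ by operators of finite rank. On finite-dimensional subspaces, the map $(v,v')\mapsto v+Uv'$ is asymptotically isometric. Consequently, up to an error tending to zero in norm,
$$\mathsf R_{\hat r}\mathsf C_{\hat r}^n\ \text{ is unitarily equivalent to }\ A_*\oplus(-A_1).\tag{D.1}$$

**Step 5: comparison of the two blocks.** In the variable $z$,
$$f_*=\frac{1-\sqrt{1-z^2}}z=\sum_{m\ge0}a_mz^{2m+1},\qquad a_m=\frac{\binom{2m}m}{(m+1)2^{2m+1}} .$$
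Thus $\mathsf R_*$ is a contraction that exchanges even and odd Laguerre indices. The operator $\mathsf C_*$ preserves parity, with blocks $\mathsf C_+=(a_{i+j})$ and $\mathsf C_-=(a_{i+j+1})$.

We have $a_0=1/2$ and $a_m^2\le1/(4\pi m(m+1)^2)$ for $m\ge1$. The Hilbert–Schmidt norms give
$$\|\mathsf C_+\|^2\le\sum(m+1)a_m^2\le\frac14+\frac1{4\pi}<0.33,$$
$$\|\mathsf C_-\|^2\le\sum ma_m^2\le\frac{\pi^2/6-1}{4\pi}<0.0514 .$$
Since $\|A_*^2\|\le(\|\mathsf C_+\|\|\mathsf C_-\|)^n$, it follows that
$$\rho(A_*)\le0.017^{\,n/4}.\tag{D.2}$$

The function $e^{-\sqrt\zeta}$ is the Laplace transform of $\chi(t)=(4\pi t^3)^{-1/2}e^{-1/(4t)}>0$. Hence $\mathsf C_1$ has the positive symmetric kernel $\chi(t+t')$, and
$$\mathsf R_1v(t)=\int_0^\infty\chi(t')v(t+t')\,dt'.$$
By Jentzsch's theorem [16], $\Lambda=\|\mathsf C_1\|$ is a simple eigenvalue of $\mathsf C_1$ with a positive normalized eigenfunction $v_1$, and all other eigenvalues have smaller modulus. The Rayleigh quotient of $\mathsf e_1$ gives $\Lambda\ge e^{-1}$.

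As $n\to\infty$, $\Lambda^{-n}A_1$ converges in norm to a rank-one operator with the eigenvalue $\langle\mathsf R_1v_1,v_1\rangle>0$. Since $e^{-4}>0.018$, (D.2) shows that $\Lambda^{-n}\rho(A_*)\to0$. For a fixed large even $n$, the operator $A_*\oplus(-A_1)$ therefore has a simple negative eigenvalue of strictly larger modulus than the rest of its spectrum.

By (D.1), the real compact operator $W=RC^n$ has the same property far enough along the sequence. Its dominant eigenvector is not in $\mathcal N$, because $C\mathcal N=0$. This contradicts (∗). ∎

## Appendix E. Proof of Lemma 5.2

Let $X$ be the completion of $H^1(0,H)$ in the norm $E^{1/2}$. Repeat the proof of Proposition 4.2 with (4.1) in place of Lemma 4.1. For an interior square with inputs in $X$, this gives
$$\sum_{\rm in}E(g_e)-\sum_{\rm out}E(B_e\eta)\ge2\ell^2\|\nabla\eta\|_{L^2}^2 .\tag{E.1}$$

Parametrize each $\Gamma_e$ counterclockwise with respect to its receiving square. By rotational symmetry, every step of a path then acts by one of four operators $T_{\rm b},T_{\rm s},T_{\rm l},T_{\rm r}$, according as the path goes back, goes straight, turns left, or turns right. Words in these operators correspond bijectively to paths from a fixed link $e_0$.

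By (E.1), each of the four operators is a contraction on $X$. By Lemma 2.1, a product of two of them maps $X$ boundedly into $H^m(0,H)$ for every $m$. The singular values of such a product on $X$ thus decay faster than any power.

Set $M_\pm=T_{\rm b}+T_{\rm s}\pm(T_{\rm l}+T_{\rm r})$. Apply (E.1) with the input $g$ on the horizontal sides and $\pm g$ on the vertical sides. It shows that $M_\pm$ are contractions, and that the norm of $g$ is preserved only if $\eta$ is constant. For $M_+$ this forces $g$ to be constant, and for $M_-$ it forces $g=0$.

We have $M_+\mathbf 1=\mathbf 1$. Since $M_+$ is a contraction, it also preserves $\mathbf 1^\perp$. The compact operators $M_+^2|_{\mathbf 1^\perp}$ and $M_-^2$ attain their norms, which are therefore less than one. Hence, in norm,
$$M_+^j\to\Pi,\qquad M_-^j\to0,$$
where $\Pi$ is the orthogonal projection onto the constants.

Let $W$ be the word of a path with length $n$, with $t$ turns, and with weight $\omega<0$. Define
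$$G_\pm=M_\pm^j\big(M_\pm^n-2(\pm1)^tW\big).$$
As $j\to\infty$, $G_-\to0$. Also $G_+\to\Pi(I-2W)$, which has rank one and the eigenvalue $1-2\omega>1$. Fix $j\ge2$ so large that $\|G_-\|<1$ and $G_+$ has a simple, strictly dominant eigenvalue $\lambda>1$. Both operators are of trace class, and
$$\operatorname{tr}\tfrac12(G_+^k-G_-^k)=\tfrac12\lambda^k(1+o(1))\qquad(k\to\infty).$$

The operator $\frac12(G_+^k-G_-^k)$ is a sum, with coefficients $\pm1$, of all words of length $k(j+n)$ that have an odd number of turns. Group these words by the final link of their path. There are $O(k^2)$ groups, so the signed sum $F_k$ over one of them satisfies
$$|\operatorname{tr}F_k|\ge c\,\lambda^k/k^2,\qquad c>0.\tag{E.2}$$

Put $B=4^{j+n}$. The sum $F_k$ has at most $B^k$ terms. Each term is a contraction followed by a smoothing product of two operators. Hence, for every $0<\kappa<1$, the singular values of $F_k$ satisfy
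$$\sum_ms_m(F_k)^\kappa\le C_\kappa B^{\kappa k}.$$
Choose $\kappa$ with $B^\kappa<\lambda$. If $\rho(F_k)\le1$, then Lidskii's trace formula and Weyl's inequality [17] give
$$|\operatorname{tr}F_k|\le\sum_m|\lambda_m(F_k)|^\kappa\le\sum_ms_m(F_k)^\kappa\le C_\kappa B^{\kappa k}.$$
This contradicts (E.2) for large $k$. Thus $\rho(F_k)>1$ for some $k$.

The paths in $F_k$ have an odd number of turns and a common final link. The orientation-preserving symmetry of the array that maps $e_0$ to this link is therefore a quarter turn, of order four. Any concatenation of four words of $F_k$ returns to $e_0$. Thus $F=F_k^4$ is a signed sum over distinct closed paths of a common length. It is compact, and $\rho(F)>1$. ∎

## References

[1] D. Bennequin, F. Cuvelier, M. J. Gander, and L. Halpern, *Techniques to study spectral properties of the Robin-Schwarz operator at the continuous level*, preprint.

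[2] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice-Hall, Englewood Cliffs, 1989.

[3] E. Carson and Y. Ma, *Asynchronous Jacobi and randomized Gauss–Seidel methods in shared and distributed memory: A unified convergence-rate analysis*, arXiv:2609.15605, 2026.

[4] D. Chazan and W. Miranker, *Chaotic relaxation*, Linear Algebra Appl., 2 (1969), pp. 199–222.

[5] P. L. Combettes and J.-C. Pesquet, *Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping*, SIAM J. Optim., 25 (2015), pp. 1221–1248.

[6] M. El Haddad, J. C. Garay, F. Magoulès, and D. B. Szyld, *Synchronous and asynchronous optimized Schwarz methods for one-way subdivision of bounded domains*, Numer. Linear Algebra Appl., 27 (2020), Art. e2279.

[7] A. Frommer and D. B. Szyld, *On asynchronous iterations*, J. Comput. Appl. Math., 123 (2000), pp. 201–216.

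[8] M. J. Gander, *Optimized Schwarz methods*, SIAM J. Numer. Anal., 44 (2006), pp. 699–731.

[9] J. C. Garay, F. Magoulès, and D. B. Szyld, *Synchronous and asynchronous optimized Schwarz methods for Poisson's equation in rectangular domains*, Electron. Trans. Numer. Anal., 55 (2022), pp. 744–791.

[10] J.-H. Kimn, *A convergence theory for an overlapping Schwarz algorithm using discontinuous iterates*, Numer. Math., 100 (2005), pp. 117–139.

[11] P.-L. Lions, *On the Schwarz alternating method II*, in Domain Decomposition Methods, SIAM, Philadelphia, 1989, pp. 47–70.

[12] P.-L. Lions, *On the Schwarz alternating method III: a variant for nonoverlapping subdomains*, in Third International Symposium on Domain Decomposition Methods for Partial Differential Equations, SIAM, Philadelphia, 1990, pp. 202–223.

[13] S. Loisel and D. B. Szyld, *On the geometric convergence of optimized Schwarz methods with applications to elliptic problems*, Numer. Math., 114 (2010), pp. 697–728.

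[14] F. Magoulès, D. B. Szyld, and C. Venet, *Asynchronous optimized Schwarz methods with and without overlap*, Numer. Math., 137 (2017), pp. 199–227.

[15] V. V. Peller, *Hankel Operators and Their Applications*, Springer, New York, 2003.

[16] H. H. Schaefer, *Banach Lattices and Positive Operators*, Springer, Berlin, 1974.

[17] B. Simon, *Trace Ideals and Their Applications*, 2nd ed., AMS, Providence, 2005.

[18] J. C. Strikwerda, *A probabilistic analysis of asynchronous iteration*, Linear Algebra Appl., 349 (2002), pp. 125–154.

[19] M.-B. Tran, *Convergence properties of overlapping Schwarz domain decomposition algorithms*, arXiv:1104.4294, 2011.
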